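# What One Agent Can Infer in Linear-Quadratic Mean Field Games with Common Noise: A Dichotomy and a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the linear-quadratic mean field game of Cong, Shi and Wang, the individual noise is multiplicative with matrix $C$, and the state average $x^{(N)}$ enters every state equation through matrices $G,F,F_0$. A decentralized agent therefore sees $\Xi x^{(N)}$, where $\Xi$ stacks these three matrices and may have rank one. For $N\ge3$, we ask which statistics of the other agents can be computed exactly from continuous observation, without knowing their drifts or their loadings on the common noise.

For constant coefficients, uncontrolled individual diffusions and states with a joint density, we prove a dichotomy: the number of algebraically independent computable polynomials is bounded in $N$ if and only if $\Xi C^2=0$. In the same setting, unless $F$ is a nonzero nilpotent matrix, we determine all computable continuous statistics. The agent learns either at most two moments, or a profile of every individual.

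Without any density assumption, and when $\ker F^2=\ker F$, a Kalman-type rank condition on $C^2$ lets the agent recover all other states up to their labels. The condition is necessary for constant coefficients without additive individual noise. The sufficiency part also applies to the decentralized strategies of Cong, Shi and Wang under regular deterministic data, and its hypotheses hold in their numerical example.

## 1 Introduction

Mean field games, introduced by Lasry and Lions [10] and by Huang, Malhamé and Caines [6], produce strategies that require little information about the population. In the linear-quadratic (LQ) case, much is known about the performance of such strategies. Huang and Yang [7] obtain $O(1/N)$-Nash equilibria with controlled diffusions and common noise. Wang, Zhang, Fu and Liang [13] obtain exact equilibria among controls adapted to an agent's own initial state and noise. Arabneydi and Mahajan [1] assume instead that the empirical distribution is shared by all agents.

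Cong, Shi and Wang [4] study a model with multiplicative noise in which the state average appears in the drift and in both diffusion terms. Their decentralized filtration is generated by the agent's own state, its own noise and the common noise. We ask how much this filtration says about the other agents. One might expect an average over many independent noises to conceal the individuals. Whether it does turns out to depend on the matrix $\Xi C^2$.

Extracting hidden variables from quadratic variations is an old idea; see Yor [14]. The closest work known to us is by Clark and Crisan [3], who characterize by an asymmetry property when a diffusion can be identified from a noiseless function of it. (We describe [3] from memory, and no proof below depends on it.) In our problem the state has dimension $nN$ but only $N+1$ noises, the agents interact, and the drifts are unknown. The observation is always symmetric, and our aim is to compute the whole remaining ambiguity from the coefficients.

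Two further ideas have precedents. The loss of information when $\Xi C^2=0$ comes from the rotation invariance behind squared Bessel and Wishart processes [12, 2]. Lemma 3.3 is an elementary relative of the description, by Dzhumadil'daev and Ismailov [5], of the differential polynomials generated by the product $(ab)'$.

The contributions are the following.

- For constant coefficients and states with a density, Theorem 3.1 lists all statistics that can be computed without knowledge of the drifts. It covers every $C$ and $\Xi$, and excludes only certain nonzero $F$ with $F^3=0$.
- In the same setting, and with no restriction on $F$, Theorem 3.2 shows that the number of independent polynomial statistics revealed is bounded in $N$ exactly when $\Xi C^2=0$.
- When $\ker F^2=\ker F$, Theorem 3.3 gives a rank condition for recovering all states up to labels, for arbitrary initial laws and time-varying coefficients. It is necessary in the constant homogeneous case. It can hold with a scalar signal and $F=0$, so that the agent's own volatility need not depend on the population.

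Section 2 formulates the problem, Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

We write $(M_1;M_2)$ for vertically stacked matrices. A *list* is an unordered collection counted with multiplicity. Filtrations are augmented by null sets. Throughout, $N\ge3$, the observer is agent 1, and $J=\{2,\dots,N\}$.

## 2 Problem formulation

In [4], the states $x_j\in\mathbb R^n$ satisfy
$$
\begin{aligned}
dx_j={}&[Ax_j+Bu_j+Gx^{(N)}+f]\,dt+[Cx_j+Du_j+Fx^{(N)}+\sigma]\,dW_j\\
&+[C_0x_j+D_0u_j+F_0x^{(N)}+\sigma_0]\,dW_0,
\end{aligned}\tag{2.1}
$$
where $x^{(N)}=\frac1N\sum_jx_j$ and $W_0,\dots,W_N$ are independent scalar Brownian motions. The information of agent 1 is
$$\mathcal F^1_t=\sigma\{x_1(r),W_1(r),W_0(r):r\le t\}.$$

**Proposition 2.1.** *Suppose that $\Xi=(G;F;F_0)$ is continuous in time and $u_1$ is $\mathcal F^1$-adapted. For $t>0$, the path of $\Xi x^{(N)}$ on $[0,t]$ is $\mathcal F^1_t$-measurable.*

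*Proof.* Differentiating $\langle x_1,W_1\rangle$ and $\langle x_1,W_0\rangle$ gives the two diffusion coefficients of $x_1$, hence $Fx^{(N)}$ and $F_0x^{(N)}$. Both stochastic integrals in (2.1) are therefore adapted. Subtracting them from $x_1$ gives the drift, hence $Gx^{(N)}$. ∎

We now retain only the structure that the observer is assumed to know. A *parameter* is a tuple $\theta=(C,F,\Xi,s)$ with $s\in\mathbb R^n$ and $\ker\Xi\subseteq\ker F$. For a configuration $x=(x_1,\dots,x_N)$, put
$$b=Fx^{(N)}+s,\qquad z_j=Cx_j+b.$$

**Definition 2.1.** A *population* is a continuous adapted process $(\theta(t),x(t))$ on $[0,T]$, on any filtered space carrying independent Brownian motions $W_0,\dots,W_N$, such that
$$dx_j=\alpha_j\,dt+z_j\,dW_j+\beta_j\,dW_0,\qquad 1\le j\le N.\tag{2.2}$$
Here $\alpha_j,\beta_j$ are arbitrary progressive processes for which the integrals exist. The process $\theta$ is the sum of a continuous finite-variation process and an integral against $W_0$.

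The *signal* is $Y=(\theta,x_1,W_1,W_0,\Xi x^{(N)})$. The population is *diffuse* if $x(t)$ has a density on $\mathbb R^{nN}$ for a.e. $t$.

**Definition 2.2.** A *statistic* is a continuous function $\phi:\mathbb R^{nN}\to\mathbb R$. It is *decodable* on a class of populations if, for each $t\in(0,T]$, there is a Borel map $\Psi_t$ such that
$$\Psi_t(Y|_{[0,t]})=\phi(x(t))\quad\text{a.s.}$$
for every population in the class.

We study two problems.

**(PI):** For a constant $\theta$, find all statistics that are decodable on the diffuse populations with this parameter.

**(PI′):** Decide when every statistic symmetric in $x_2,\dots,x_N$ is decodable on all populations.

**Remark 2.1.** When $D=0$, the controls in (2.1) affect only $\alpha_j$ and $\beta_j$. A decoder thus needs no knowledge of the opponents' strategies. Our negative results concern such decoders; an observer who knows the closed-loop coefficients may learn more.

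## 3 Main results

We first reduce decoding to algebra, then treat (PI) and (PI′), and finally return to the game.

### 3.1 The algebraic problem

For polynomials $f,g$ in $(\theta,x)$, define
$$Z_jf=z_j\cdot\nabla_{x_j}f,\qquad \Gamma(f,g)=\sum_{j\in J}Z_jf\,Z_jg.$$
Let $\mathcal A_0$ be the smallest $\mathbb Q$-algebra that contains the entries of $\theta$, $x_1$ and $\Xi x^{(N)}$ and is closed under $Z_1$ and $\Gamma$. It is countable.

For fixed $\theta$, let $\mathcal A$ be the real span of the functions $f(\theta,\cdot)$, $f\in\mathcal A_0$. Two configurations are *twins* if all elements of $\mathcal A$ agree at them.

For a polynomial $p(y)$ on $\mathbb R^n$, write $S_p=\sum_{j\in J}p(x_j)$. The algebra $\mathcal A$ contains the entries of $b$ and $z_1$, and it contains $S_{\ell y}$ for each row $\ell$ of $\Xi$.

**Lemma 3.1.** *Let $\mathcal X$ be a Borel set of pairs $(\theta,x)$. Suppose a statistic satisfies $\phi(x)=\phi(x')$ whenever $(\theta,x),(\theta,x')\in\mathcal X$ and $x,x'$ are twins. Then $\phi$ is decodable on the populations that lie in $\mathcal X$ for $dt\otimes d\mathbb P$-a.e. $(t,\omega)$.*

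*Proof.* By Karandikar [8], a single Borel map on continuous paths returns, almost surely, the quadratic variation of every continuous semimartingale. Polarization gives covariations. Along any population, Itô's formula yields
$$Z_1f=\langle f,W_1\rangle',\qquad
\Gamma(f,g)=\langle f,g\rangle'-\sum_{k=0,1}\langle f,W_k\rangle'\langle g,W_k\rangle'$$
for a.e. time, where the prime is the time derivative. The left sides are continuous processes. By induction, the path of each $f\in\mathcal A_0$ on $[0,t]$ is a Borel function of $Y|_{[0,t]}$, and this function does not depend on the population.

Let $h=(f)_{f\in\mathcal A_0}$. For each $c$, the images under $h$ of $\mathcal X\cap\{\phi<c\}$ and $\mathcal X\cap\{\phi\ge c\}$ are disjoint analytic sets. Lusin's theorem [9, Theorem 14.7] separates them by a Borel set. Hence $\phi=g\circ h$ on $\mathcal X$ for some Borel $g$. This recovers $\phi(x(r))$ for a.e. $r<t$. Averaging over $[t-\delta,t]$ and letting $\delta\to0$ recovers $\phi(x(t))$. ∎

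In the rest of this subsection $\theta$ is fixed. The observer's own noise moves the other agents' volatilities through $F$, and the next lemma uses it as a probe.

**Lemma 3.2.** *Let $\ell_*$ be a row of $\Xi$ with $\rho:=\ell_*Fz_1\not\equiv0$. Then $S_{\ell y}\in\mathcal A[1/\rho]$ for every row $\ell$ of every $\Xi C^k$, $k\ge0$.*

*Proof.* The algebra $\mathcal A[1/\rho]$ is closed under $Z_1$ and $\Gamma$. Suppose it contains $S_{\ell y}$. Since $Z_1z_j=Fz_1/N$ for $j\in J$, it contains
$$NZ_1\Gamma(S_{\ell y},S_{\ell_*y})=(\ell Fz_1)\sum_{J}\ell_*z_j+\rho\sum_{J}\ell z_j.$$
The choice $\ell=\ell_*$ gives $\sum_J\ell_*z_j$. The general formula then gives $\sum_J\ell z_j=S_{\ell Cy}+(N-1)\ell b$. Induct on $k$. ∎

When no probe is available, we use the following fact.

**Lemma 3.3.** *Let $Z$ be a polynomial vector field. Let $V$ be a linear space of polynomials with $Zp\,Zq\in V$ for all $p,q\in V$. Then*
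$$h(Z^2p_1,\dots,Z^2p_m)\,Zp\,Zq\in V$$
*for all $p,q,p_1,\dots,p_m\in V$ and every polynomial $h$.*

*Proof.* Let $\mathfrak g$ be the linear space of polynomials $w$ with $wZV\subseteq V$. It contains $ZV$. Take $w\in\mathfrak g$ and $p\in V$. Since $wZp\in V$,
$$wZ^2p+Zw\,Zp=Z(wZp)\in\mathfrak g.$$
The operators $wZ$ and $(Zp)Z$ preserve $V$, and so does their commutator. Thus $wZ^2p-Zw\,Zp\in\mathfrak g$. Adding gives $wZ^2p\in\mathfrak g$. So $\mathfrak g$ is stable under multiplication by $Z^2V$, which proves the claim. ∎

The *profile* of agent $j$ and its *mirror image* are the sequences
$$\zeta_j=(\Xi C^kz_j)_{k\ge0},\qquad \zeta_j^*=\big((-1)^{k+1}\Xi C^kz_j\big)_{k\ge0}.$$
Call $j\in J$ *active* if $z_j\ne0$.

**Lemma 3.4.** *Let $x,x'$ be twins, each of which satisfies:*

1. *$FC^kz_j=0$ for all $j\in J$ and $k\ge0$;*
2. *the active agents have $\Xi z_j\ne0$ and pairwise distinct values of $\Xi Cz_j$.*

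*Then, after a permutation of $J$ in $x'$, we have $\zeta'_j\in\{\zeta_j,\zeta_j^*\}$ for all $j\in J$.*

*Proof.* The twins have the same value of $b$, which we treat as a constant. Put $Z=(Cy+b)\cdot\nabla_y$. Both twins lie in the affine space
$$M=\{\tilde x:\ F\tilde x^{(N)}+s=b,\ \ FC^k(C\tilde x_j+b)=0\ \text{ for } j\in J,\ k\ge0\}.$$
For $j\in J$, the field $Z_j$ is tangent to $M$ and acts there as $Z$ in the $j$th variable.

Let $V$ consist of the polynomials $p$ for which $S_p$ agrees on $M$ with an element of $\mathcal A$. By tangency, $V$ satisfies the hypothesis of Lemma 3.3. It contains the entries of $\Xi y$, and $Z^2\Xi y=\Xi C(Cy+b)$. Hence, for $p,q\in V$, the finitely supported measure
$$\sum_{j\in J}(Zp\,Zq)(x_j)\,\delta_{\Xi Cz_j}\tag{3.1}$$
has the same moments at both twins, and so is the same measure. Inactive agents contribute nothing to it.

In particular, $\sum_J|\Xi z_j|^2\delta_{\Xi Cz_j}$ is the same at both twins. By condition 2, this matches the active agents bijectively. Relabel accordingly. The remaining agents have zero profiles. For an active $j$, (3.1) gives
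$$(Zp\,Zq)(x_j)=(Zp\,Zq)(x'_j),\qquad p,q\in V.\tag{3.2}$$

Fix such a $j$. Choose a row $\ell$ of $\Xi$ for which $u=Z(\ell y)$ is nonzero at $x_j$. By (3.2), $u(x'_j)=\pm u(x_j)$.

Let $\mathcal E$ consist of those $g\in\mathbb R[y,1/u]$ for which $(uZ)^rg$ agrees at $x_j$ and $x_j'$ for all $r\ge0$. It is an algebra closed under $uZ$. Since $uZ$ preserves $V$, (3.2) shows that $uZp\in\mathcal E$ for every $p\in V$. Hence $\mathcal E$ contains $u^2$, then $u^{-2}$, and then $Zu=\frac12u^{-2}\,uZ(u^2)$.

If $ug\in\mathcal E$, it follows that
$$Zg=u^{-2}\big[uZ(ug)-(Zu)\,ug\big]\in\mathcal E,\qquad uZ^2g\in\mathcal E.$$
Start from the entries $g$ of $Z\Xi y$ and iterate. We find that $\Xi C^{2k+1}z_j$ and $u(x_j)\,\Xi C^{2k}z_j$ agree at the twins for all $k\ge0$. So $\zeta'_j$ equals $\zeta_j$ or $\zeta_j^*$, according to the sign of $u(x_j')/u(x_j)$. ∎

### 3.2 The problem for diffuse populations

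In this subsection $\theta$ is constant, and "decodable" refers to the class in (PI). We consider two cases.

**(H0)** $F=0$.

**(H1)** At least one of $\Xi FC$, $\Xi F^2$, $\Xi Fs$ is nonzero.

Condition (H1) says that $\Xi Fz_1\not\equiv0$. Since $\ker\Xi\subseteq\ker F$, it holds whenever $F^3\ne0$.

Let $\mathcal I(x)$ consist of $x_1$, $\Xi x^{(N)}$ and the appropriate entry of the following table.

| | (H0) | (H1) |
|---|---|---|
| $\Xi C^2=0$ | $\sum_J(\Xi z_j)(\Xi z_j)^\top$ | $\sum_J\Xi z_j$ and $\sum_J(\Xi z_j)(\Xi z_j)^\top$ |
| $\Xi C^2\ne0$ | the list of the sets $\{\zeta_j,\zeta_j^*\}$, $j\in J$ | the list of the $\zeta_j$, $j\in J$ |

We say that $\phi$ is *determined by* $\mathcal I$ if $\mathcal I(x)=\mathcal I(x')$ implies $\phi(x)=\phi(x')$ for all $x,x'$ in some Borel set of full Lebesgue measure.

**Theorem 3.1.** *Assume (H0) or (H1). A statistic is decodable if and only if it is determined by $\mathcal I$. With $\mathcal I$ taken from the right column, the "only if" part holds for every $F$.*

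*Proof.* **Sufficiency.** By Lemma 3.1, it is enough to show that twins outside a null set have the same $\mathcal I$.

The entries of $\sum_J(\Xi z_j)(\Xi z_j)^\top$ have the form $\Gamma(S_{\ell y},S_{\ell'y})$ and lie in $\mathcal A$. Under (H1), Lemma 3.2 also gives $\sum_J\Xi z_j$. This settles the upper row.

In the lower left case, $\Xi C^2\ne0$ ensures that condition 2 of Lemma 3.4 holds outside a null set. That lemma gives the result.

For the lower right case, let $\mathbb K$ be the fraction field of $\mathcal A\otimes\mathbb C$. It is closed under $\Gamma$. Let $V$ be the space of complex polynomials $p(y)$ with $S_p\in\mathbb K$, and let $\mathcal L$ be the complex span of the rows of all $\Xi C^k$. By Lemma 3.2, $V$ contains the constants and all $\ell y$ with $\ell\in\mathcal L$.

Write $Z=(Cy+b)\cdot\nabla_y$, where $b$ is now a vector over $\mathbb K$. For $p,q\in V$,
$$\sum_{j\in J}(Zp\,Zq)(x_j)=\Gamma(S_p,S_q)\in\mathbb K.$$
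So if $Zp\,Zq$ is a nonzero $\mathbb K$-multiple of a polynomial $r(y)$ plus a $\mathbb K$-linear combination of elements of $V$, then $r\in V$.

Using this rule, we find a nonzero linear form $y_0$, an affine function $w$ of $(y_0,b)$, and polynomials $p_a$ such that
$$y_0^a\in V,\qquad p_a\in V,\qquad Zp_a=y_0^a\,w\qquad(a\ge0).\tag{3.3}$$

*Case 1: $C$ is not nilpotent on $\mathcal L$.* Take $0\ne\ell_0\in\mathcal L$ with $\ell_0C=\lambda\ell_0$ and $\lambda\ne0$. Put $y_0=\ell_0y$ and $w=\lambda y_0+\ell_0b$. The identity $Z(y_0^a)Zy_0=ay_0^{a-1}w^2$ gives all powers of $y_0$ by induction. Take $p_a=y_0^{a+1}/(a+1)$.

*Case 2: $C$ is nilpotent on $\mathcal L$.* Since $\Xi C^2\ne0$, there are $\ell_0,\ell_1,\ell_2\in\mathcal L$ with
$$\ell_2C=\ell_1,\qquad \ell_1C=\ell_0\ne0,\qquad \ell_0C=0.$$
Put $y_r=\ell_ry$ and $b_r=\ell_rb$. Then
$$Zy_2=y_1+b_2,\qquad Zy_1=y_0+b_1,\qquad Zy_0=b_0.$$
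The pairs $(p,q)=(y_1,y_1)$, $(y_1,y_2)$ and $(y_0y_1,y_1)$ show in turn that $y_0^2$, $y_0y_1$ and $y_0^3$ belong to $V$.

If $b_0\not\equiv0$, the identity $Z(y_0^a)Z(y_0^3)=3ab_0^2y_0^{a+1}$ gives all powers of $y_0$. Take $w=b_0$ and $p_a=y_0^{a+1}/(a+1)$.

If $b_0\equiv0$, take $w=y_0+b_1$ and $p_a=y_0^ay_1$. Then
$$Zp_a\,Zy_1=y_0^aw^2,\qquad Zp_a\,Zy_2=y_0^aw\,(y_1+b_2).$$
These give $y_0^{a+2}\in V$ and $p_{a+1}\in V$ by simultaneous induction. This proves (3.3).

In every case $w(x_j)$ is not identically zero as a function of $x$. This is clear when $w=b_0$. Otherwise $w(x_2)-w(x_3)\not\equiv0$, and the claim follows by symmetry in $J$.

Discard the null set on which some $w(x_j)$ vanishes, two of the $y_0(x_j)$ coincide, or a denominator of one of the countably many elements of $\mathbb K$ in use vanishes. The remaining twins have equal power sums $S_{y_0^a}$. After relabelling, $y_0(x_j)=y_0(x_j')$ for all $j\in J$, and hence $w(x_j)=w(x_j')$. For $\ell\in\mathcal L$ and all $a$, they also share the value
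$$\Gamma(S_{p_a},S_{\ell y})=\sum_{j\in J}y_0(x_j)^a\,w(x_j)\,\ell z_j.$$
Inverting a Vandermonde matrix gives $\ell z_j=\ell z_j'$. Thus $\zeta_j=\zeta_j'$.

**Necessity.** Consider the population
$$dx_j=\tfrac12Cz_j\,dt+z_j\,dW_j,\qquad1\le j\le N,\tag{3.4}$$
and let $P_x$ be the law of its signal when it starts at $x$. Started from an independent standard Gaussian vector, it is diffuse, because the fundamental matrix of a linear SDE is invertible.

Suppose $\phi$ is decodable. Letting $t\downarrow0$ gives a Borel functional $\Psi$ of the signal with $P_x(\Psi=\phi(x))=1$ for a.e. $x$. It therefore suffices to prove that $\mathcal I(x)=\mathcal I(x')$ implies $P_x=P_{x'}$. Permuting $J$ does not change $P_x$.

If $F=0$, then (3.4) is solved explicitly:
$$\Xi x_j(t)=\Xi x_j(0)+\sum_{k\ge0}\frac{W_j(t)^{k+1}}{(k+1)!}\,\Xi C^kz_j(0).$$
Mirroring a profile amounts to replacing $W_j$ by $-W_j$. This settles the lower left case.

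If also $\Xi C^2=0$, the increments sum to $UW+\frac12\Xi Cs\,|W|^2$. Here $W=(W_j)_{j\in J}$, and $U$ has columns $\Xi z_j(0)$. The matrix $UU^\top$ determines $U$ up to an orthogonal right factor, which can be absorbed into $W$. This settles the upper left case.

Now let $F$ be arbitrary. In the lower right case, relabel so that $\zeta_j=\zeta_j'$, and put $v_j=x_j'-x_j$. Then $v_1=0$, $\Xi\sum_jv_j=0$, and $\Xi C^kv_j=0$ for $k\ge1$. The processes $x_j(t)+e^{CW_j(t)}v_j$ solve (3.4) from $x'$ and have the same signal.

In the upper right case, let $L$ have columns $\Xi Cx_j$, $j\in J$. The Gram matrix of $(\mathbf 1^\top;U)$ is the same at $x$ and $x'$. Hence $L'=LO$ for an orthogonal $O$ with $O\mathbf 1=\mathbf 1$. Since $\Xi C^2=0$,
$$dL=\Xi Cb\,dW^\top,\qquad d\sum_J\Xi x_j=\tfrac{N-1}2\,\Xi Cb\,dt+(L+\Xi b\mathbf 1^\top)\,dW.$$
Together with the equation for $x_1$, this is a closed linear system. It is invariant under $(L,W)\mapsto(LO,O^\top W)$, so $P_x=P_{x'}$. ∎

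**Remark 3.1.** In both lower entries, the observer obtains the list of the vectors $\Xi C^2x_j$, for every $N$. The difference between the two columns comes from the probe in Lemma 3.2.

Let $d_N$ be the largest number of algebraically independent decodable polynomials. The next result needs neither (H0) nor (H1).

**Theorem 3.2.** *Let $\theta$ be any constant parameter. If $\Xi C^2=0$, then $d_N\le n(n+7)/2$ for all $N$. If $\Xi C^2\ne0$, then $d_N\to\infty$.*

*Proof.* Let $\Xi C^2=0$. The polynomial map $\mathcal I$ of the upper right entry has rank at most $3n+n(n+1)/2$. By Theorem 3.1, it determines every decodable polynomial $\phi$. Near a point of maximal rank, Fubini's theorem and continuity show that $\phi$ is constant on the local fibres of $\mathcal I$. So $d\phi$ lies in the span of $d\mathcal I$ there. The Jacobian criterion for algebraic independence gives the bound.

Let $\Xi C^2\ne0$, and fix $m$. Call a *bracket* any expression built by $\Gamma$ alone from the $S_{\ell y}$, where $\ell$ is a row of $\Xi$. Brackets are decodable by Lemma 3.1. We show that, for all large $N$, some $m$ brackets have a Jacobian minor that is not identically zero.

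Such a minor is homogeneous in $(s,x)$. If it is nonzero for $s=0$, then letting $x$ tend to infinity along a ray shows that it is nonzero for every $s$. So assume $s=0$.

Put $E=Cy\cdot\nabla_y$ and $\varepsilon=1/N$. Then $b=\varepsilon F(x_1+\sum_Jx_j)$. For polynomials $p,q$ without constant term, expanding
$$\Gamma(S_p,S_q)=\sum_J(Ep+b\cdot\nabla p)(Eq+b\cdot\nabla q)(x_j)$$
gives $S_{Ep\,Eq}+\varepsilon\Pi$. Here $\Pi$ is a polynomial, not depending on $N$, in $\varepsilon$, $x_1$ and sums $S_r$ of nonconstant monomials. Indeed, the only summand not involving $x_j$ is quadratic in $b$, and $(N-1)\varepsilon^2=\varepsilon(1-\varepsilon)$.

Since $\Gamma$ is a derivation in each argument, every bracket has the form $S_p+\varepsilon\Pi$ with $\Pi$ of this kind. Its leading polynomial $p$ is built from the forms $\ell y$ in the same way, using the operation $(p,q)\mapsto Ep\,Eq$.

By Lemma 3.3, the span of these leading polynomials contains $(\ell C^2y)^a(\ell Cy)^2$ for all $a$. It is therefore infinite-dimensional. Choose $m$ brackets with linearly independent leading polynomials $p_1,\dots,p_m$. These vanish at $0$, so the vectors $(\partial_kp_a(y))_{a\le m}$ span $\mathbb R^m$ as $k$ and $y$ vary.

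Choose $x_2,\dots,x_{m+1}$ so that a minor of the Jacobian of $(S_{p_a})_{a\le m}$ in these variables is nonzero, and set all other states to zero. The corresponding minor of the brackets converges to this nonzero number as $N\to\infty$. ∎

### 3.3 The problem for arbitrary populations

Without a density, the initial law or the controls might confine the states to the null sets discarded above. With $\Lambda=(\Xi;FC)$, we introduce

**(R)** $\quad\operatorname{rank}\,(\Lambda C^2;\Lambda C^4;\dots;\Lambda C^{2n})=n.$

This condition implies that $C$ is invertible. Since $\ker\Xi\subseteq\ker F$, it also implies that the rows of the matrices $\Xi C^k$ span $\mathbb R^n$.

**Theorem 3.3.** *(a) Every statistic symmetric in $x_2,\dots,x_N$ is decodable on the class of all populations whose parameter satisfies (R) and $\ker F^2=\ker F$ for a.e. $(t,\omega)$.*

*(b) Let $\theta$ be constant with $s=0$. If (R) fails, then some symmetric statistic is not decodable on the class of all populations with this parameter.*

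*Proof.* (a) Call $(\theta,x)$ *regular* if
$$f(\theta,x)=0\quad\Longrightarrow\quad Z_jf(\theta,x)=0\ \text{ for all } j\in J,\tag{3.5}$$
for every polynomial $f$ with rational coefficients.

The occupation times formula [11, Chapter VI] gives $\int\mathbf 1_{\{X=0\}}\,d\langle X\rangle=0$ for every continuous semimartingale $X$. Along a population, $d\langle f\rangle\ge(Z_jf)^2dt$. Since there are countably many $f$, every population is regular for a.e. $(t,\omega)$. By Lemma 3.1, it remains to show that regular twins $x,x'$ differ by a permutation of $J$. The vector $\Xi Fz_1$ is the same at both.

*Case 1: $\Xi Fz_1\ne0$.* Choose $\rho$ in Lemma 3.2 with $\rho(x)\ne0$. Let $V$ be the space of complex polynomials $p$ with $S_p\in\mathcal A[1/\rho]\otimes\mathbb C$. By that lemma and (R), it contains all polynomials of degree at most one.

Suppose that $V$ contains all polynomials of degree at most $k$, where $k\ge1$. Let $p,q$ be homogeneous, with positive degrees summing to $k+1$. In $\Gamma(S_p,S_q)$, the terms involving $b$ contain only sums of polynomials of degree at most $k$. Hence $Ep\,Eq\in V$, where $E=Cy\cdot\nabla_y$.

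Choose a line through $0$ in $\mathbb C$ that misses the spectrum of $C$. Split the linear forms into the spectral subspaces $L_+$ and $L_-$ of the two half-planes. On $\operatorname{Sym}^aL_\pm$, $a\ge1$, the eigenvalues of $E$ are sums of numbers from one open half-plane. So $E$ is bijective on these spaces.

In a basis adapted to $L_+\oplus L_-$, each monomial of degree $k+1$ is a product of two nonconstant factors, each lying in one of these spaces. It therefore has the form $Ep\,Eq$. By induction, $V$ contains all polynomials. The lists $(x_j)_J$ and $(x_j')_J$ have the same moments, so they coincide.

*Case 2: $\Xi Fz_1=0$.* The following holds at each twin. By (3.5), $\Xi F^2z_j=0$ for $j\in J$. Hence $F^3z_j=0$, and so $Fz_j=0$. Consequently, for any matrix $M$ and distinct $j,l\in J$, we have at this configuration
$$Z_j(Mz_j)=MCz_j,\qquad Z_j(Mz_l)=0.$$
Repeated use of (3.5) now gives three facts.

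- $FC^kz_j=0$ for all $k\ge0$.
- If $\Xi z_j=0$, then $\Xi C^kz_j=0$ for all $k\ge0$.
- If $\Xi Cz_j=\Xi Cz_l$ with $j\ne l$, then $\Xi C^kz_j=0$ for all $k\ge2$.

By (R), each of the last two conclusions forces $z_j=0$. So both conditions of Lemma 3.4 hold.

Relabel as in that lemma and put $v=x_j-x_j'$, so that $z_j-z_j'=Cv$. Mirroring leaves the odd-indexed entries of a profile unchanged, so $\Xi C^{2k}v=0$ for $k\ge1$. The first fact gives $FC^{2k+1}v=0$. By (R), $v=0$.

(b) If $Cv=0$ for some $v\ne0$, the constant populations $(0,v,-v,0,\dots,0)$ and $(0,\dots,0)$ have the same signal and different lists of states.

Suppose instead that $C$ is invertible. The failure of (R) and the Cayley–Hamilton theorem give $v\ne0$ with $\Xi C^{2k}v=0$ and $FC^kv=0$ for all $k\ge0$. Keep every agent except agent 2 at zero, and compare
$$x_2(t)=e^{CW_2(t)}v,\qquad x_2'(t)=-e^{-CW_2(t)}v.$$
These are populations driven by $W_2$ and $-W_2$, respectively. In both, $N\Xi x^{(N)}=\Xi\sinh(CW_2)v$, so their signals agree. Their lists of states differ for small $t$. ∎

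### 3.4 The finite-horizon and infinite-horizon games

The decentralized strategies of [4] have the form
$$\hat u_j=-\Upsilon^{-1}\Phi\,(\hat x_j-\bar x)+\bar u,$$
where
$$\Upsilon=R+D^\top PD+D_0^\top PD_0,\qquad \Phi=B^\top P+D^\top PC+D_0^\top PC_0.$$
Here $R$ is the control weight, $P$ solves the symmetric Riccati equation of [4], and $\bar x,\bar u$ are adapted to $W_0$. Put $\hat C=C-D\Upsilon^{-1}\Phi$ and $\Xi=(G;F;F_0)$.

**Proposition 3.1.** *Let the coefficients and inhomogeneous data of the game be deterministic, continuous and locally of bounded variation. Let $\ker F(t)^2=\ker F(t)$ for a.e. $t$. Assume one of the following.*

*(i) $D=0$, condition (R) holds for a.e. $t$, and $u_1$ is $\mathcal F^1$-adapted. The other controls are arbitrary admissible ones.*

*(ii) The solvability assumption (A5) of [4] holds, all agents use $\hat u$, and (R) holds for a.e. $t$ with $\hat C$ in place of $C$.*

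*Then, for $t>0$ and $r\le t$, the measure $\sum_{j\in J}\delta_{x_j(r)}$ is $\mathcal F^1_t$-measurable. Case (ii) extends to the infinite-horizon strategies of [4], with (A6) of [4] in place of (A5), when their offset $\varphi$ is deterministic.*

*Proof.* In (i), (2.1) is a population with parameter $(C,F,\Xi,\sigma)$.

In (ii), the offset $\varphi$ is deterministic. So $\bar u$ is affine in $\bar x$, with continuous finite-variation coefficients, and $\bar x$ is an Itô process driven by $W_0$. The closed loop is a population with parameter
$$\big(\hat C,\ F,\ \Xi,\ \sigma+D(\Upsilon^{-1}\Phi\bar x+\bar u)\big).$$

In both cases, Proposition 2.1 shows that the signal on $[0,t]$ is $\mathcal F^1_t$-measurable. Apply Theorem 3.3(a) to the moments $S_p$, and use continuity at $r=0$. Only bounded time intervals are involved, so the argument covers both horizons. ∎

**Remark 3.2.** Under these hypotheses, the decentralized filtration already contains the empirical distribution that mean-field sharing [1] would communicate. This does not affect the $\epsilon$-Nash estimates in [4], whose strategies do not use the extra information.

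## 4 Numerical examples

All computations in this section are exact.

**Example 4.1.** Let $n=2$, $s=0$ and $\Xi=(1\ \ 1)$, so the signal from the population is one scalar. Write $x_j=(a_j,c_j)^\top$.

- Let $F=0$ and $C=\operatorname{diag}(1,2)$. Then $\Xi C^2=(1\ \ 4)$ and $\Xi C^4=(1\ \ 16)$, so (R) holds. All $2(N-1)$ coordinates are recovered, up to the agents' labels.
- Let $F=0$ and $C=\operatorname{diag}(1,-1)$. The pair $(C,\Xi)$ is observable in the usual sense, but (R) fails. Mirroring exchanges $a_j$ and $c_j$. On diffuse populations, the observer learns exactly the list of the unordered pairs $\{a_j,c_j\}$.
- Keep this $C$ and take $F=\delta\begin{pmatrix}1&1\\1&1\end{pmatrix}$. The rows of $FC$ equal $\delta(1\ \ {-1})$. So (R) holds for every $\delta\ne0$, and the ambiguity disappears.
- Let $F=0$ and $C=\begin{pmatrix}0&1\\0&0\end{pmatrix}$. Then $\Xi C^2=0$. About the other agents, only functions of $\sum_J(a_j+c_j)$ and $\sum_Jc_j^2$ are decodable.

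**Example 4.2.** The simulation in [4, Section 4] has $N=50$, $R=0.3$, $P(T)=\frac12I$ and
$$B=\begin{pmatrix}2.5\\1.6\end{pmatrix},\quad C=C_0=\begin{pmatrix}0&-0.8\\0.8&0.4\end{pmatrix},\quad D=D_0=\begin{pmatrix}0.15\\0.05\end{pmatrix},\quad F=\begin{pmatrix}0.4&0.2\\0.2&0.4\end{pmatrix}.$$
Since $F$ is invertible, (R) for $\hat C$ reduces to $\det\hat C(t)\ne0$. At $t=T$ we have $\Upsilon=0.325$ and $\Phi=(1.29\ \ 0.70)$. Therefore
$$\det\hat C(T)=\det C-\frac{\Phi\,\operatorname{adj}(C)\,D}{\Upsilon}=0.64-\frac{0.045}{0.325}=\frac{163}{325}.$$
The function $P$ is real-analytic, so $\det\hat C$ has finitely many zeros on $[0,T]$. The inhomogeneous data are deterministic, continuous and of bounded variation.

Granting (A5), which that simulation presupposes, Proposition 3.1 applies. Each agent's decentralized information determines the unordered positions of the other 49 agents at every positive time.

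## 5 Conclusions

For constant parameters and diffuse populations, the aggregate signal reveals a bounded number of independent polynomial statistics exactly when $\Xi C^2=0$. Under (H0) or (H1), Theorem 3.1 identifies everything that can be decoded without knowing the drifts. When $\ker F^2=\ker F$, condition (R) gives recovery of all states up to labels, for every initial law.

Three questions remain open. Theorem 3.1 omits the nonzero nilpotent matrices $F$ for which (H1) fails. We have not determined what more an observer gains from knowing the closed-loop coefficients. Finally, our decoders iterate quadratic variations of exactly observed paths, and we make no claim about their stability under sampling or measurement noise.
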